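# Gap-Free Regret in Sequential Experiments with Arbitrary Information Arrival Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many sequential experiments, observations on the alternatives also arrive between decisions, at times the experimenter does not control. The value of this auxiliary information has been studied for a given gap between mean rewards. We ask what it is worth when nature chooses the gaps with the arrival schedule in view. For sub-Gaussian multi-armed bandits, we determine the minimax regret up to universal constants, for every number of arms $K$, every horizon and every arrival matrix. The answer is given by one explicit inequality, in which each arm is evaluated at its own least favorable time. Hard instances accordingly assign different gaps to different arms, and instances with a common gap can be easier by a factor of order $\sqrt{\log K}$. The optimal rate is attained by a race between randomly perturbed indices. We also determine the price of not knowing the schedule under this criterion. It is a constant factor when the arms are observed at comparable rates, grows logarithmically with the imbalance between arms, and saturates at order $\log\log K$.

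## 1 Introduction

### 1.1 Background and Motivation

In the classical multi-armed bandit (MAB) model, an experimenter learns about an action only by taking it. Gur and Momeni (2019) extended the model with auxiliary observations that arrive between decisions according to an arbitrary matrix $\mathbf H$. Their regret bounds depend on $\mathbf H$ and on a lower bound $\Delta$ for the gap between the best arm and the others.

Consider a retailer that tests new products through its recommender while also observing customers who come from search engines. One product draws steady outside traffic, another draws a single burst, and a third becomes more popular every week. The retailer rarely knows how much the products differ, so it would like a guarantee that holds for all gaps.

Without auxiliary data, the best such guarantee over $T\ge K$ periods is of order $\sqrt{KT}$, and the hardest instance has a single gap, matched to the horizon. Auxiliary data change this picture. A large gap hurts early and a small gap hurts late, so nature can aim each arm's gap at a time when data on that arm are scarce. These times may differ across arms, and arbitrarily many time scales may be equally difficult.

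We study two questions. First, which gaps does nature choose against a given arrival process, and what regret results? Second, how much of this guarantee is lost when the process is not known in advance?

### 1.2 Main Contributions

*(1) Minimax complexity.* Let $N_k(t)$ count the auxiliary observations of arm $k$ that are available at time $t$. We prove that the gap-free minimax regret equals, up to universal constants, the infimum of all $r>0$ such that

$$\sum_{k=1}^K\ \max_{r\le t\le T}\ \min\Big\{1,\frac{t}{r^2}\Big\}\exp\Big(-\frac{r^2N_k(t)}{t^2}\Big)\le\frac12 .$$

There are no logarithmic factors, additive terms or conditions on $\mathbf H$. For example, arrivals at rate $\lambda\le1$ on every arm give regret of order $\min\{T,\sqrt{T\log(1+\lambda K)/\lambda}\}$.

*(2) Policy design.* We give a policy that attains this rate over the entire sub-Gaussian class. The main difficulty is to avoid paying $r$ again at every time scale. The policy's errors have nearly the same law at all scales, which makes its regret telescope.

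*(3) Price of adaptation.* Suppose the counts $N_k(t)$ of different arms stay within a factor $\beta\in[1,\infty]$ of each other. One policy, which knows none of $\mathbf H$, $T$ and $\beta$, is minimax optimal up to a factor of order $\log(2\min\{\beta,\log 2K\})$. We show that this factor is unavoidable for every $K$ and $\beta$.

### 1.3 Related Work

**Bandits with Auxiliary Observations.** We use the known-mappings model of Gur and Momeni (2019). Optimizing their lower bound over $\Delta$ does not answer our question. With one arrival per arm in each period, that bound is negative for every $\Delta$, while the gap-free regret is of order $\sqrt{T\log K}$ for $T\ge\log K$. Degenne, Garcelon and Perchet (2018) and Hou, Zhong and Tan (2026) give gap-dependent bounds for other models of free observations.

**Offline Data.** The case where all auxiliary data precede the first decision was studied by Shivaswamy and Joachims (2012). The gap-free results closest to ours are those of Cheung and Lyu (2024). They treat this case, allow biased data, and obtain bounds that match up to a logarithmic factor. For unbiased data and bounded means, we remove that factor and allow arbitrary timing. Our stationary rate has the same form as the feedback-graph rate of Eldowa et al. (2023).

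**Techniques.** Lower bounds with arm-specific gaps appear in Lattimore (2015). Exponential perturbations and the use of their memorylessness come from Kalai and Vempala (2005). The expected perturbed maximum is a standard potential function (Abernethy et al. 2014). Racing running minima of indices follows an idea of Weber (1992), and our restarts use the doubling trick (Cesa-Bianchi and Lugosi 2006). The only nonelementary result we use is the Gaussian coupling of Sakhanenko (1984).

## 2 Problem Formulation

There are $K\ge2$ arms and $T\ge1$ periods. An instance $\nu$ specifies, for each arm $k$, a reward distribution and an auxiliary distribution. The two may differ, but both have mean $\mu_k\in[0,1]$ and both are 1-sub-Gaussian: $\mathbb E e^{\theta(X-\mu_k)}\le e^{\theta^2/2}$ for all real $\theta$. Any known mapping from auxiliary data to reward estimates is thus already applied. All observations are independent.

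Let $\mathcal S$ be the class of all such instances, and let $\Delta_k=\max_i\mu_i-\mu_k$. We assume no separation between the means. Other sub-Gaussian parameters are handled by rescaling the observations, which changes only the constants.

**Information Arrival Process.** Before decision $t$, the agent sees $h_{k,t}\in\{0,1,2,\dots\}$ individual auxiliary observations of arm $k$. The matrix $\mathbf H=(h_{k,t})$ is deterministic, and $N_k(t)=\sum_{s\le t}h_{k,s}$. We call $\mathbf H$ *$\beta$-balanced* if $N_i(t)\le\beta N_k(t)$ for all $i,k,t$. By convention, every matrix is $\infty$-balanced.

**Policies and Performance.** A policy chooses an arm $\pi_t$, possibly at random, based on what it has seen. It is *adaptive* if it is not given $\mathbf H$ in advance. Define

$$\mathcal R^\pi(\mathbf H,T)=\sup_{\nu\in\mathcal S}\mathbb E^\pi_\nu\sum_{t=1}^T\Delta_{\pi_t},\qquad \mathcal R^*(\mathbf H,T)=\inf_\pi\mathcal R^\pi(\mathbf H,T),$$

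where the infimum includes policies that know $\mathbf H$ and $T$.

**Complexity Measure.** For $r>0$, let

$$w_k(r,t)=\max_{s\in\mathbb N,\ r\le s\le t}\min\Big\{1,\frac s{r^2}\Big\}\exp\Big(-\frac{r^2N_k(s)}{s^2}\Big),\qquad \Phi(r,t)=\sum_{k=1}^Kw_k(r,t),$$

with $\max\emptyset=0$, and set

$$\rho(\mathbf H,T)=\inf\{r>0:\ \Phi(r,T)\le 1/2\}.$$

The function $\Phi$ is nonincreasing in $r$ and nondecreasing in $t$. It tends to $K$ as $r\to0$ and vanishes for $r>t$, so $0<\rho\le T$.

Let $r(t)$ be the smallest $r\in\{2^i:i\in\mathbb Z\}$ with $\Phi(r,t)\le1/2$. Then $r(t)$ is nondecreasing, can be computed at time $t$, and satisfies $r(T)\le2\rho(\mathbf H,T)$.

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

## 3 Impact of the Arrival Process on Gap-Free Performance

We begin with a bound that applies even when the schedule is known.

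**Theorem 1 (Gap-free lower bound).** *For all $K$, $T$ and $\mathbf H$,*
$$\mathcal R^*(\mathbf H,T)\ge\frac{\rho(\mathbf H,T)}{64e}.$$

Theorem 2 below gives the matching upper bound.

**Key Ideas in the Proof.** Suppose a policy guarantees regret well below $r$. If arm $k$ leads by $\delta\approx r/t$, the policy must be pulling it by time $t$. If the arm instead trails by $\delta$, the auxiliary data produce the same behavior with probability about $\exp(-\delta^2N_k(t))$. Such a false alarm lasts about $\min\{t,\delta^{-2}\}$ pulls, so it costs about $r\min\{1,t/r^2\}$. Nature optimizes $t$ separately for each arm. All these false alarms occur under a single instance, so their costs add up to order $r\Phi(r,T)$.

### 3.1 Discussion and Subclasses of Arrival Processes

The calculations for the following examples are in Appendix C.

**Equal Arrivals.** If $N_k(t)=N(t)$ for all $k$, then

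$$\rho\asymp\max_{t\le T}\ t\cdot\min\left\{1,\sqrt{\frac{\log\big(1+K\min\{1,N(t)/t\}\big)}{N(t)}}\right\},\tag{1}$$

where the fraction is read as $K/t$ when $N(t)=0$. For stationary arrivals $N(t)=\lfloor\lambda t\rfloor$,

$$\rho\asymp\min\left\{T,\sqrt{\frac{T\log(1+K\min\{1,\lambda\})}{\lambda}}\right\}.\tag{2}$$

Auxiliary data therefore begin to improve the rate at $\lambda\asymp1/K$.

**Accelerating Arrivals.** For a fixed infinite schedule, $\rho$ stays bounded as $T\to\infty$ if and only if $\liminf_tN_k(t)/t^2>0$ for every arm. By comparison, order $\log t$ observations suffice for bounded regret at a fixed gap (Gur and Momeni 2019). If $N_k(t)=\lambda_kt^2$ with integers $1\le\lambda_1\le\dots\le\lambda_K$, and $T\ge\log 2K$, then

$$\rho\asymp\max_k\sqrt{\log(2k)/\lambda_k}.\tag{3}$$

**Staggered Arrivals.** The next example shows that nature needs more than one gap.

**Proposition 1 (A common gap is not least favorable).** *Let $\tau_k=2^kK$ and $T=\tau_K$. Let $N_k(t)=\tau_k^2$ for $t\le\tau_k$, and $N_k(t)=K^2T^2$ afterwards. Then $\mathcal R^*(\mathbf H,T)\ge c\sqrt{\log 2K}$. However, one policy has regret at most $C$ on every instance whose suboptimal arms share a common gap.*

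*Proof.* If $r^2<\log2K$, then $w_k(r,T)\ge e^{-r^2}>1/(2K)$ for every $k$. Hence $\rho\ge\sqrt{\log 2K}$, and Theorem 1 gives the first claim.

For the second, always pull the arm with the largest auxiliary average. With a common gap $\Delta$, a mistake requires some average to err by at least $\Delta/2$. The regret is therefore at most

$$2\sum_k\Delta\tau_ke^{-(\Delta\tau_k)^2/8}+2\Delta KTe^{-(\Delta KT)^2/8}.$$

This is at most $C$, because the numbers $\Delta\tau_k$ double with $k$. ∎

## 4 A Rate-Optimal Policy

### 4.1 The Perturbed Race

The policy works in epochs. In epoch $j$ it compares the arms at resolution $2^{-j}$ and then commits to the winner.

> **Perturbed Race.** Inputs: $r\in\{2^i:i\in\mathbb Z\}$ and weights $q_{k,j}\in(0,1/2]$.
>
> Let $t_j=2^{j+1}r$ and $\gamma_j=\min\{1,t_j/r^2\}$. Let $j_0$ be the smallest $j\ge0$ with $t_j\ge1$. Pull arm 1 for $t_{j_0}-1$ periods. Then, for $j=j_0,j_0+1,\dots$:
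>
> 1. **Parameters.** Let $x_k$ be the smallest power of two that is at least $\log(1/q_{k,j})$, so that $x_k\ge1$. Let $n_k=4^jx_k$. Call arm $k$ *covered* if $\gamma_j\ge e^{-x_k/4}$. Its *state* consists of $x_k$ and whether it is covered. Its *penalty* $p_k$ is 82 times the number of changes in its state since epoch $j_0$. Draw an independent exponential variable $A_k$ with mean $80/x_k$.
>
> 2. **Lists.** Each arm has a list of values, initially unrevealed. The last value is its *score* $2^j\hat\mu_k+A_k-p_k$, where $\hat\mu_k$ is an average of $n_k$ observations plus independent $\mathcal N(0,1/n_k)$ noise.
>    - A covered arm lists only its score, computed from its first $n_k$ auxiliary observations.
>    - An uncovered arm first lists the *screening values* $2^j\bar X_{k,m}+4^j/m+4+A_k-p_k$ for $m=1,\dots,n_k$. Here $\bar X_{k,m}$ averages the first $m$ terms of a sequence made of the arm's first $N_k(t_j)$ auxiliary observations followed by new rewards. Its score uses $n_k$ further new rewards.
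>
> 3. **Race.** The *index* of an arm is the minimum of its revealed values, initially $+\infty$. Select an arm with the largest index. If its list is exhausted, declare it the winner $W_j$. Otherwise reveal its next value, pulling the arm as needed, and repeat.
>
> 4. **Commitment.** Pull $W_j$ for $t_j$ periods.

Epoch $j$ cannot start before period $t_j$, since $t_{j_0}-1+\sum_{i=j_0}^{j-1}t_i=t_j-1$. We have not tried to optimize the numerical constants.

**Proposition 2 (Regret of one run).** *Suppose that for $j_0\le j\le J$ the weights are deterministic, nondecreasing in $j$, and satisfy*
$$w_k(r,t_j)\le q_{k,j}\le\tfrac12,\qquad\sum_kq_{k,J}\le1 .$$
*Suppose also that each arm visits at most $\kappa$ states in these epochs. Then the policy is well defined, and on every instance in $\mathcal S$ its expected regret up to the end of epoch $J$ is at most $C\kappa r$.*

**Theorem 2 (Rate optimality of the Perturbed Race).** *Let $\pi$ be the Perturbed Race with $r=r(T)$ and $q_{k,j}=\max\{w_k(r,T),1/(2K)\}$. For all $K$, $T$ and $\mathbf H$,*
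$$\mathcal R^\pi(\mathbf H,T)\le C\rho(\mathbf H,T).$$

**Remark 1 (Minimax complexity).** Theorems 1 and 2 give $\mathcal R^*(\mathbf H,T)\asymp\rho(\mathbf H,T)$, uniformly in $K$, $T$ and $\mathbf H$.

**Key Ideas in the Proof.** The winner maximizes $Y_k-2^j\Delta_k$, where $Y_k$ collects the perturbation, the penalty and the rescaled estimation error. Suppose the law of $Y$ were the same in every epoch, and let $F(s)=\mathbb E\max_k(Y_k-s\Delta_k)$. Then

$$2^{j-1}\,\mathbb E\Delta_{W_j}\le F(2^{j-1})-F(2^j).$$

The commitment regret would telescope, however many epochs there are. We reduce the actual policy to this situation by replacing the screening noise with a fixed law and coupling the scores to Gaussians.

It remains to pay for the races. Pulls of an arm that is far from the lead cost order $\kappa r q_{k,J}$ over all epochs. An arm near the lead has a fair chance of winning, because $A_k$ is memoryless, so its pulls can be charged to the commitment phase.

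### 4.2 Discussion

The aUCB1 policy of Gur and Momeni (2019) does not attain this rate. It adds $\sqrt{\theta\log t/n}$ to an average of $n$ observations, for a tuning constant $\theta>2$. Take two noiseless arms with

$$\mu_1=\frac{\sqrt{\log T}}{2T},\qquad\mu_2=0,\qquad N_1(t)=\lceil16\theta T^2\rceil,\qquad N_2(t)=t^2 .$$

For $2\le t\le T$, the index of arm 2 is at least $2\mu_1$, and that of arm 1 is at most $3\mu_1/2$. The regret is thus at least $\sqrt{\log T}/4$, whereas $\rho\le2$.

## 5 Adapting to an Unknown Arrival Process

The inputs in Theorem 2 depend on future arrivals. We now replace them with running values.

> **Adaptive Perturbed Race.** In period 1, and whenever $r(t)$ increases, start a new run of the Perturbed Race with $r=r(t)$ and $q_{k,j}=\max\{w_k(r,t_j),1/(2K)\}$. Auxiliary observations are kept across runs, and $N_k(\cdot)$ always refers to the original clock.

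Define $\ell(K,\beta)=\log\big(2\min\{\beta,\log2K\}\big)$.

**Theorem 3 (Performance without prior knowledge).** *For all $K$, $T$ and $\beta\in[1,\infty]$, and every $\beta$-balanced $\mathbf H$, the Adaptive Perturbed Race satisfies*
$$\mathcal R^\pi(\mathbf H,T)\le C\,\ell(K,\beta)\,\mathcal R^*(\mathbf H,T).$$

**Theorem 4 (Lower bound on the price of adaptation).** *For all $K$ and $\beta\in[1,\infty]$, there are arbitrarily large $T$ with the following property. For every adaptive policy $\pi$, even one that knows $\beta$ and $T$, some $\beta$-balanced $\mathbf H$ satisfies*
$$\mathcal R^\pi(\mathbf H,T)\ge c\,\ell(K,\beta)\,\mathcal R^*(\mathbf H,T).$$

When the arms are observed at comparable rates, not knowing the amount and timing of the data costs only a constant factor. The larger price comes from not knowing which arms will receive the data, and it is of order $\log\log K$ in the worst case.

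**Key Ideas in the Proofs.** When an arm's weight rises, its index becomes noisier, and the penalty offsets the resulting increase in the potential. The state depends on the weight only through the order of magnitude of $\log(1/q_{k,j})$, so it changes $O(\ell)$ times.

For the lower bound, nature repeatedly shrinks a set of candidate arms to about the square root of its size, and sends abundant data on the discarded arms. Each round costs an adaptive policy order $r$. Only a few arms remain poorly observed in the late rounds, which keeps $\rho\le r$.

## 6 Concluding Remarks

**Summary and Implications.** Given a regret target $r$, each arm's arrival history reduces to one number, $w_k(r,T)$. Up to constants, the target is achievable exactly when these numbers sum to at most $1/2$. It does not matter whether different arms are short of data at the same time or at different times.

**Avenues for Future Research.** We do not know whether one policy can combine these guarantees with optimal gap-dependent regret. Our upper bound also uses the fact that each data source has a fixed distribution, and we leave open the case of noise laws that change over time.

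## References

- Abernethy, J., C. Lee, A. Sinha, and A. Tewari (2014). Online linear optimization via smoothing. *COLT*.
- Cesa-Bianchi, N. and G. Lugosi (2006). *Prediction, Learning, and Games*. Cambridge University Press.
- Cheung, W. C. and L. Lyu (2024). Online bandits with (biased) offline data: Adaptive learning under distribution mismatch. arXiv:2405.02594.
- Degenne, R., E. Garcelon, and V. Perchet (2018). Bandits with side observations: Bounded vs. logarithmic regret. arXiv:1807.03558.
- Eldowa, K., E. Esposito, T. Cesari, and N. Cesa-Bianchi (2023). On the minimax regret for online learning with feedback graphs. *NeurIPS*.
- Gur, Y. and A. Momeni (2019). Adaptive sequential experiments with unknown information arrival processes. arXiv:1907.00107. Published in *Manufacturing & Service Operations Management* (2022).
- Hou, Y., Z. Zhong, and V. Y. F. Tan (2026). On the benefits of free exploration for regret minimization in multi-armed bandits. arXiv:2605.25789.
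- Kalai, A. and S. Vempala (2005). Efficient algorithms for online decision problems. *Journal of Computer and System Sciences* 71.
- Lattimore, T. (2015). The Pareto regret frontier for bandits. *NeurIPS*.
- Sakhanenko, A. I. (1984). Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed. *Trudy Instituta Matematiki (Novosibirsk)* 3, 4–49.
- Shivaswamy, P. and T. Joachims (2012). Multi-armed bandit problems with history. *AISTATS*.
- Weber, R. (1992). On the Gittins index for multiarmed bandits. *Annals of Applied Probability* 2.

## A Proofs of Main Results

### A.1 Notation

We write $y^\pm=\max\{\pm y,0\}$. Observations and the policy's random seed are regarded as drawn in advance. If $\Lambda$ is the likelihood ratio for shifting the mean of $n$ independent unit-variance Gaussians by $\delta$, then under the unshifted law

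$$\mathbb E\Lambda^2=e^{n\delta^2},\qquad\mathbb E\Lambda^3=e^{3n\delta^2}.\tag{4}$$

### A.2 Proof of Theorem 1

**Step 1 (Instances).** Fix $0<r<\rho$, so that $\Phi(r,T)>1/2$. Relabel the arms so that $w_1(r,T)$ is smallest. Then $\sum_{k\ge2}w_k(r,T)\ge1/4$. For $k\ge2$, let $s_k$ attain the maximum defining $w_k(r,T)$, and set $\delta_k=r/(2s_k)\le1/2$.

All distributions are Gaussian with unit variance. Under $\mathbb P_1$, we take $\mu_1=1/2$ and $\mu_k=1/2-\delta_k$ for $k\ge2$. The law $\mathbb P_k$ differs from $\mathbb P_1$ only in that $\mu_k=1/2+\delta_k$.

**Step 2 (False alarms).** Consider a policy with $\mathcal R^\pi\le r/8$. Let $m_k=\lceil\min\{s_k/2,\ s_k^2/r^2\}\rceil$, and let $\mathcal E_k$ be the event that arm $k$ is pulled at least $m_k$ times by time $s_k$.

Outside $\mathcal E_k$, other arms are pulled more than $s_k/2$ times. Under $\mathbb P_k$ this costs at least $\delta_ks_k/2=r/4$. Hence $\mathbb P_k(\mathcal E_k)\ge1/2$.

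The event $\mathcal E_k$ depends on arm $k$ only through its first $N_k(s_k)$ auxiliary observations and its first $m_k-1\le s_k^2/r^2$ rewards. By Cauchy–Schwarz and (4),

$$\frac14\le\mathbb P_k(\mathcal E_k)^2\le\mathbb P_1(\mathcal E_k)\exp\Big(\frac{r^2N_k(s_k)}{s_k^2}+1\Big).$$

**Step 3 (Summing over arms).** Since $\delta_km_k\ge\frac r4\min\{1,s_k/r^2\}$, the regret under $\mathbb P_1$ is at least

$$\sum_{k\ge2}\delta_km_k\mathbb P_1(\mathcal E_k)\ge\frac r{16e}\sum_{k\ge2}w_k(r,T)\ge\frac r{64e}.$$

A policy with $\mathcal R^\pi>r/8$ also satisfies $\mathcal R^\pi\ge r/(64e)$. Letting $r\uparrow\rho$ completes the proof. ∎

### A.3 Proof of Proposition 2

**Step 1 (Preliminaries).** Fix an instance and an optimal arm $k^*$, and write $\bar q_k=q_{k,J}$. For each epoch and arm, draw separate reward sequences for the screening values and for the score. Every list entry is then defined, whether or not it is revealed.

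Within an epoch we usually omit $j$, and we set $d_k=2^j\Delta_k$ and $u_k=4^{-j}N_k(t_j)$. The definition of $x_k$, and the term $s=t_j$ in $w_k(r,t_j)\le q_{k,j}$, give

$$e^{-x_k}\le q_{k,j}<e^{-x_k/2},\qquad e^{-u_k/4}\le q_{k,j}/\gamma_j.\tag{5}$$

For a covered arm, (5) implies $u_k\ge x_k$. The $n_k$ auxiliary observations it needs have therefore arrived, and the policy is well defined. For an uncovered arm,

$$\gamma_j=2^{j+1}/r<e^{-x_k/4}.\tag{6}$$

Let $U_{k,m}=m(\bar X_{k,m}-\mu_k)$, with $U_{k,0}=0$, and define

$$B_k=4+\min_{1\le m\le n_k}\frac{2^jU_{k,m}+4^j}{m},\qquad G_k=2^j(\hat\mu_k-\mu_k),\qquad Y_k=A_k-p_k+\min\{B_k,G_k\}.$$

For a covered arm, set $B_k=\infty$. Within an epoch, all the variables $A_k,B_k,G_k$, $k=1,\dots,K$, are independent.

The minimum of the entire list of arm $k$ is $2^j\mu_{k^*}+Y_k-d_k$, and its index never falls below this value. Hence $W_j$ is the almost surely unique maximizer of $Y_k-d_k$.

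The variable $G_k$ is sub-Gaussian with variance proxy $2/x_k$. Together with Lemma 1, this gives, for $z\ge0$,

$$\mathbb P(B_k\le4-z)\le e^{-2z},\qquad\mathbb P(\pm G_k\ge z)\le e^{-x_kz^2/4},\qquad\mathbb P(A_k>z)=e^{-x_kz/80}.\tag{7}$$

Since $Y_{k^*}^-\le82\kappa+B_{k^*}^-+G_{k^*}^-$, we have $\mathbb EY_{k^*}^-\le C\kappa$.

**Step 2 (Pulls during the races).** Covered arms are not pulled during a race. Fix an uncovered arm $k\ne k^*$, and let $M_k$ be its number of pulls in the race. Set

$$V_k=\max_{i\ne k}(Y_i-d_i)+d_k+p_k,\qquad a=V_k-A_k-4 .$$

Then $V_k$ is independent of the variables of arm $k$, and $V_k\ge Y_{k^*}+d_k$.

After its $m$th screening value is revealed, arm $k$ can be selected again only if that value is at least the minimum of every other arm's list. This is the event

$$\mathcal E_m=\{U_{k,m}\ge2^{-j}am-2^j\}.$$

The event $\mathcal E_0$ always holds. Revealing screening value $m+1$ requires a pull only if $m\ge4^ju_k$. Therefore

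$$M_k\le\sum_{4^ju_k\le m<n_k}\mathbf 1\{\mathcal E_m\}+n_k\mathbf 1\{\mathcal E_{n_k}\}\le2n_k .$$

*The case $a\ge4$.* Condition on $A_k$ and on the other arms. For $m\ge2\cdot4^j/a$, which includes $m=n_k$, Lemma 1 bounds the probability of $\mathcal E_m$ by $\exp(-a^2m/(8\cdot4^j))$. Smaller values of $m$ enter the sum only if $u_k<1/2$. The conditional mean of $M_k$ is thus at most

$$\Big(1+\frac{2\cdot4^j}a\Big)\mathbf 1\{u_k<\tfrac12\}+\Big(1+\frac{8\cdot4^j}{a^2}\Big)e^{-2u_k}+4^jx_ke^{-a^2x_k/8}\ \le\ C\Big(1+\frac{4^j}a\Big)\big(e^{-2u_k}+e^{-x_k}\big).$$

For the last term we used $xe^{-a^2x/16}\le16/a^2$ and $e^{-a^2x/16}\le e^{-x}$.

Since $\Delta_k\le1\le2^j$ and $d_k\le a+4+A_k+Y_{k^*}^-$, we have $\Delta_k(1+4^j/a)\le2^j(3+A_k+Y_{k^*}^-)$. Taking expectations and using (5) and (6),

$$\Delta_k\mathbb E[M_k;\,a\ge4]\le C\kappa r\,\gamma_j\big(\min\{1,(\bar q_k/\gamma_j)^8\}+\bar q_k\big).$$

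Over the epochs in which $k$ is uncovered, the $\gamma_j$ are distinct powers of two below 1. The sum of this bound over those epochs is therefore at most $C\kappa r\bar q_k$. Summing over arms gives at most $C\kappa r$.

*The case $a<4$.* This is the event $A_k>V_k-8$. Arm $k$ wins if $A_k>V_k+2$ and $\min\{B_k,G_k\}\ge-2$. By (7), the second condition has probability at least $1-e^{-12}-e^{-1}>1/2$. Also, $\mathbb P(A_k>y+10)\ge e^{-x_k/8}\mathbb P(A_k>y)$ for every real $y$. By independence,

$$\mathbb P(W_j=k)\ge\tfrac12e^{-x_k/8}\,\mathbb P(a<4).$$

Using $x\le8e^{x/8}$ and (6),

$$\mathbb E[M_k;\,a<4]\le4\cdot4^jx_ke^{x_k/8}\,\mathbb P(W_j=k)\le\frac{32\cdot4^j}{\gamma_j}\,\mathbb P(W_j=k)=8t_j\,\mathbb P(W_j=k).$$

The periods before epoch $j_0$ cost at most $2r$, and commitment $j$ costs $t_j\mathbb E\Delta_{W_j}$. The total regret is thus at most

$$C\kappa r+18r\sum_{j=j_0}^J2^j\,\mathbb E\Delta_{W_j}.\tag{8}$$

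It remains to bound the sum by $C\kappa$.

**Step 3 (Replacing the screening noise).** Let $E_k'$ be independent standard exponential variables. Define

$$\tilde Y_k=A_k-p_k+\min\{4-E'_k,\,G_k\},\qquad\tilde W_j=\arg\max_k(\tilde Y_k-d_k).$$

By (7), $\tilde Y_k$ is stochastically smaller than $Y_k$. On the other hand, if $G_k\le3$ and $E_k'\le1$, then $\tilde Y_k=A_k-p_k+G_k\ge Y_k$. Since $\mathbb P(E_k'\le1)>1/2$, for every real $y$,

$$\mathbb P(Y_k>y)\le2\,\mathbb P(\tilde Y_k>y)+\mathbb P(G_k>3,\ A_k+G_k>y).$$

For $k\ne k^*$, apply this conditionally on the other arms, with $y=d_k+\max_{i\ne k}(Y_i-d_i)$. Replacing the other $Y_i$ by $\tilde Y_i$ can only increase the first probability on the right. In the second, use $y\ge d_k+Y_{k^*}$ and Cauchy–Schwarz. As $\mathbb P(G_k>3)^{1/2}\le e^{-9x_k/8}\le\bar q_k$, we obtain

$$\mathbb P(W_j=k)\le2\,\mathbb P(\tilde W_j=k)+\bar q_k\,\mathbb P(A_k+G_k-Y_{k^*}>d_k)^{1/2}.$$

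By (7), the last square root is at most $Ce^{-cd_k}$ when $d_k\ge164\kappa$. Multiply by $d_k$ and sum over $j$. Since $d_k$ doubles in each epoch, the last term contributes at most $C\kappa\bar q_k$. Hence

$$\sum_j2^j\,\mathbb E\Delta_{W_j}\le2\sum_j2^j\,\mathbb E\Delta_{\tilde W_j}+C\kappa.\tag{9}$$

**Step 4 (Gaussian approximation).** For a random vector $Y$, let $F(Y,s)=\mathbb E\max_k(Y_k-s\Delta_k)$. This depends only on the law of $Y$. Evaluating the maximum at $\tilde W_j$ gives

$$2^{j-1}\,\mathbb E\Delta_{\tilde W_j}\le F(\tilde Y^j,2^{j-1})-F(\tilde Y^j,2^j),\tag{10}$$

where a superscript denotes the epoch.

The variable $2^jx_kG_k$ is distributed as a sum of $n_k$ i.i.d. terms, each a centered observation plus an independent standard normal. Their variance $v_k\in[1,2]$ depends only on the arm and on whether it is covered.

By Lemma 2 and Markov's inequality, we can couple $G_k$ with a standard normal $\Gamma_k$, independently across arms, so that $D_k=|G_k-\sqrt{v_k/x_k}\,\Gamma_k|$ satisfies

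$$\mathbb P(D_k>2^{-j}z)\le3\cdot4^jx_ke^{-c_1zx_k}.$$

Choose $z$ so that $c_1z=2+\log(3\cdot4^j)+y$, with $y\ge0$. The right side is then at most $x_ke^{-2x_k}e^{-y}\le\bar q_ke^{-y}$. A union bound gives $\mathbb E\max_kD_k\le C(j+1)2^{-j}$.

Now take independent standard exponentials $E_k,E_k'$ and standard normals $\Gamma_k$, *the same for all epochs*. Using the parameters of epoch $j$, define

$$\hat Y_k^j=\frac{80E_k}{x_k}-p_k+\min\Big\{4-E_k',\ \sqrt{v_k/x_k}\,\Gamma_k\Big\}.$$

The coupling shows that $|F(\tilde Y^j,s)-F(\hat Y^j,s)|\le C(j+1)2^{-j}$ for every $s$. These errors are summable over $j\ge0$, so (10) yields

$$\sum_j2^{j-1}\,\mathbb E\Delta_{\tilde W_j}\le C+\sum_{j=j_0}^J\big[F(\hat Y^j,2^{j-1})-F(\hat Y^j,2^j)\big].\tag{11}$$

**Step 5 (Telescoping).** Pair $F(\hat Y^j,2^{j-1})$ with $F(\hat Y^{j-1},2^{j-1})$. The last sum in (11) is then at most

$$F(\hat Y^{j_0},2^{j_0-1})-F(\hat Y^J,2^J)+\sum_{j=j_0+1}^J\sum_k\mathbb E\big(\hat Y_k^j-\hat Y_k^{j-1}\big)^+.\tag{12}$$

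Let $Z_k(x)=80E_k/x+\sqrt{2/x}\,|\Gamma_k|$. For $x\ge1$, using $z^2/4\ge z-1$,

$$\mathbb E(Z_k(x)-82)^+\le\frac{80}xe^{-x}+\int_2^\infty2e^{-xz^2/4}\,dz\le82e^{-x}.\tag{13}$$

We bound the three terms of (12) in turn.

- We have $\hat Y_k^{j_0}\le Z_k(x_k)$ and $\sum_ke^{-x_k}\le1$. By (13), the first term is at most $164$.
- The second term is at most $-\mathbb E\hat Y^J_{k^*}\le C\kappa$.
- The difference $\hat Y_k^j-\hat Y_k^{j-1}$ vanishes unless the state of arm $k$ changes. At a change, the penalty rises by 82 and $x_k$ does not increase. The difference is then at most $Z_k(x_k)-82$, evaluated at the new value of $x_k$.

For a fixed value of $x_k$, an arm can only pass from uncovered to covered. Each value of $x_k$ therefore accounts for at most two changes. These values are integers satisfying $e^{-x_k}\le\bar q_k$, so by (13) the third term is at most $C\sum_k\bar q_k\le C$.

Thus (12) is at most $C\kappa$. Combining this with (11), (9) and (8) proves the proposition. ∎

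### A.4 Proofs of Theorems 2 and 3

Consider a run with parameter $r$ whose last period is $t$, so that $\Phi(r,t)\le1/2$. Only epochs with $t_j\le t$ can start. If there are none, the regret is at most $2r$.

Otherwise, let $J$ be the last epoch with $t_J\le t$. In both theorems the weights satisfy the conditions of Proposition 2, since $\sum_kq_{k,J}\le\Phi(r,t)+1/2\le1$. Letting the run finish epoch $J$ can only increase its regret. The restart times depend only on $\mathbf H$, so the proposition applies to each run separately.

**Theorem 2.** There is one run, and its weights do not depend on $j$. Hence $\kappa\le2$, and the regret is at most $Cr(T)\le C\rho$. ∎

**Theorem 3.** We always have $\log2\le\log(1/q_{k,j})\le\log2K$. Suppose $\beta<\infty$, and let $r\le s\le t_j$. Some arm has $w_i(r,t_j)\le1/(2K)$, so

$$\min\{1,s/r^2\}\exp\big(-r^2\max_iN_i(s)/s^2\big)\le\frac1{2K}.$$

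Raise this to the power $1/\beta$ and use $N_k(s)\ge\max_iN_i(s)/\beta$. This gives $q_{k,j}\le(2K)^{-1/\beta}$.

The values of $\log(1/q_{k,j})$ therefore lie within a factor $\min\{\beta,\log_22K\}$ of each other. So $x_k$ takes at most $C\ell(K,\beta)$ values, and $\kappa\le C\ell(K,\beta)$.

The parameters of the runs are distinct powers of two, and their sum is at most $2r(T)\le4\rho$. The total regret is at most $C\ell(K,\beta)\rho$, and Theorem 1 completes the proof. ∎

### A.5 Proof of Theorem 4

Let $m=\lfloor\log_2\log_2K\rfloor$ and $L=\min\{\lfloor\log_2\beta\rfloor,\ m-5\}$. If $L<1$, then $\ell(K,\beta)\le C$ and the claim follows from $\mathcal R^\pi\ge\mathcal R^*$. Assume $L\ge1$, so that $\ell(K,\beta)\le CL$.

**Step 1 (A random instance and schedule).** For $0\le i\le L$, let $K_i=2^{2^{m-i}}$. Then $K_{i-1}=K_i^2$, $K_L\ge2^{32}$ and $K_0\le K<K_0^2$. Fix any positive integer $r$, and for $1\le i\le L$ set

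$$\tau_i=2^ir^2,\qquad\delta_i=\frac r{10\tau_i},\qquad\lambda=4\cdot2^m,\qquad T=\tau_L .$$

Phase $i$ consists of the periods in $(\tau_{i-1},\tau_i]$, where $\tau_0=0$.

Let $S_0=\{1,\dots,K_0\}$. Form $S_i$ by keeping each arm of $S_{i-1}$ independently with probability $1/K_i$, so that $\mathbb E|S_i|=K_i$. All observations are Gaussian with unit variance. The means are $0$ outside $S_0$, $1-\delta_i$ on $S_{i-1}\setminus S_i$, and $1$ on $S_L$.

For $t$ in phase $i$, let

$$N_k(t)=\begin{cases}\lambda t,&k\in S_{i-1},\\2^L\lambda t,&k\notin S_{i-1}.\end{cases}$$

These counts are nondecreasing in $t$ and define a $\beta$-balanced matrix $\mathbf H$.

**Step 2 (The complexity is usually at most $r$).** In phase $i$, an arm in $S_{i-1}$ has $\exp(-r^2N_k(t)/t^2)\le e^{-\lambda2^{-i}}\le K_i^{-4}$. For any other arm, this quantity is at most $e^{-\lambda}\le K_0^{-4}$. Hence

$$\mathbb E\Phi(r,T)\le KK_0^{-4}+\sum_{i=1}^LK_{i-1}K_i^{-4}\le\sum_{i=0}^LK_i^{-2}\le2^{-63}.$$

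Also, $\mathbb P(S_L=\emptyset)\le e^{-K_L}$. The event $\mathcal A=\{S_L\ne\emptyset,\ \Phi(r,T)\le1/2\}$ therefore has probability at least $3/4$.

**Step 3 (The policy cannot find $S_i$ during phase $i$).** Let $\mathcal G$ be generated by:

- the sets $S_0,\dots,S_{i-1}$ and the policy's seed;
- all observations of the arms outside $S_{i-1}$;
- the first $\lambda\tau_i$ auxiliary observations and the first $\tau_i$ rewards of each arm in $S_{i-1}$.

The arrivals through phase $i$ are determined by $S_0,\dots,S_{i-1}$. Since the policy is adaptive, $\pi_t$ is $\mathcal G$-measurable for $t\le\tau_i$.

For $k\in S_{i-1}$, let $\Lambda_k$ be the likelihood ratio of these $(\lambda+1)\tau_i$ observations for $k\in S_i$ against $k\notin S_i$. Independence across arms and Bayes' rule give

$$\mathbb P(k\in S_i\mid\mathcal G)\le\frac{\Lambda_k}{K_i-1}.$$

The ratio $\Lambda_k$ is a mixture of likelihood ratios for mean shifts of size at most $\delta_i$. By a change of measure, Jensen's inequality and (4),

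$$\mathbb E[\Lambda_k^2\mid k\in S_i]=\mathbb E[\Lambda_k^3\mid k\in S_{i-1}\setminus S_i]\le e^{3(\lambda+1)\tau_i\delta_i^2}\le e^{0.15\cdot2^{m-i}}\le K_i^{1/2}.$$

Split the event $\{\pi_t\in S_i\}$ according to whether $\Lambda_{\pi_t}\le(K_i-1)/8$. Use the posterior bound in the first case, and a union bound with Markov's inequality in the second. For $t$ in phase $i$, this gives

$$\mathbb P(\pi_t\in S_i)\le\frac18+K_i\cdot\frac{64K_i^{1/2}}{(K_i-1)^2}\le\frac14 .$$

**Step 4 (Summing over phases).** On $\mathcal A$ the best mean is 1, so a pull outside $S_i$ costs at least $\delta_i$. Phase $i$ has at least $\tau_i/2$ periods. Hence

$$\mathbb E\Big[\mathbf 1_{\mathcal A}\sum_{t=1}^T\Delta_{\pi_t}\Big]\ge\sum_{i=1}^L\frac{\tau_i\delta_i}2\Big(1-\frac14-\frac14\Big)=\frac{Lr}{40}.$$

Some realization of the sets in $\mathcal A$ therefore gives a deterministic matrix $\mathbf H$ and an instance on which $\pi$ has regret at least $Lr/40$. For this matrix $\rho(\mathbf H,T)\le r$, so $\mathcal R^*(\mathbf H,T)\le Cr$ by Theorem 2. As $r$ was arbitrary, $T$ can be arbitrarily large. ∎

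## B Auxiliary Lemmas

**Lemma 1.** *Let $U_m$ be the partial sums of independent centered 1-sub-Gaussian variables. For $y,\theta>0$,*
$$\mathbb P(U_m\ge y)\le e^{-y^2/(2m)},\qquad\mathbb P(\exists m:\ U_m\le-y-\theta m)\le e^{-2y\theta}.$$

*Proof.* The first inequality is Chernoff's bound. The second is the maximal inequality for the nonnegative supermartingale $\exp(-2\theta U_m-2\theta^2m)$. ∎

**Lemma 2.** *There is a universal $c_1>0$ with the following property. Let $\xi_1,\dots,\xi_n$ be i.i.d. and centered, with variance $v\in[1,2]$ and $\mathbb Ee^{\theta\xi_1}\le e^{\theta^2}$ for all real $\theta$. Their sum can be coupled with a standard normal $\Gamma$ so that*
$$\mathbb E\exp\Big(c_1\Big|\sum_i\xi_i-\sqrt{nv}\,\Gamma\Big|\Big)\le3n .$$

*Proof.* The theorem of Sakhanenko (1984) states the following, for a universal $c_0>0$. Let $\xi_i$ be independent and centered, and suppose some $\eta>0$ satisfies $\eta\,\mathbb E[|\xi_i|^3e^{\eta|\xi_i|}]\le\mathbb E\xi_i^2$ for all $i$. Then they can be coupled with independent centered Gaussians $\zeta_i$ of the same variances so that

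$$\mathbb E\exp\Big(c_0\eta\max_{m\le n}\Big|\sum_{i\le m}(\xi_i-\zeta_i)\Big|\Big)\le1+\eta\Big(\sum_i\mathbb E\xi_i^2\Big)^{1/2}.$$

Under our assumptions, $\mathbb E[|\xi_1|^3e^{|\xi_1|}]\le C$ and $\mathbb E\xi_1^2\ge1$. The condition therefore holds with a universal $\eta\le1$. Take $c_1=c_0\eta$ and use $1+\sqrt{2n}\le3n$. ∎

## C Calculations for Section 3.1

**Equal arrivals.** Here $\rho=\max_{t\le T}\min\{t,r_t\}$, where $r_t$ solves

$$2K\min\{1,t/r^2\}\exp(-r^2N(t)/t^2)=1 .$$

If $N(t)=0$, then $r_t=\sqrt{2Kt}$. Otherwise, $r_t^2N(t)/t^2$ is the smaller of $\log2K$ and the root $y$ of $ye^y=2KN(t)/t$. The root of $ye^y=z$ is of order $\log(1+z)$, uniformly in $z>0$. This gives (1), and it gives (2) for the unrounded counts $\lambda t$.

Rounding the counts down multiplies $\Phi$ by a factor between 1 and $e$, because $r\le s$. Moreover, $\Phi(r,T)\le1/2$ implies $\Phi(2r,T)\le\Phi(r,T)/4$. Indeed, a term with $s\le r^2$ has its prefactor divided by four, and a term with $s>r^2$ has the form $e^{-y}\le1/2$ and falls to at most $e^{-4y}$. Rounding thus changes $\rho$ by at most a factor of two.

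**Accelerating arrivals.** If $\liminf_tN_k(t)/t^2=0$ for some arm, then $w_k(r,T)\to1$ for every $r$, so $\rho\to\infty$. If instead $N_k(t)\ge\varepsilon t^2$ for all $k$ and all $t\ge t_0$, then $\Phi(r,T)\le Ke^{-\varepsilon r^2}$ for $r\ge t_0$, so $\rho$ is bounded.

In the setting of (3), $\rho$ solves $\sum_ke^{-\lambda_k\rho^2}=1/2$. Let $b=\max_k\log(2k)/\lambda_k$. The inequalities $ke^{-\lambda_k\rho^2}\le1/2$ give $\rho^2\ge b$, and $\sum_k(2k)^{-2}<1/2$ gives $\rho^2\le2b$.
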